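# PRIVATE MODEL TRAINING WITHOUT SMOOTHNESS OR A VARIANCE FLOOR: A CENTERED GRADIENT NORMALIZATION FRAMEWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially private (DP) training limits the influence of each sample by clipping or normalizing its gradient. For normalization, a recent theorem bounds the gradient norm of a smooth objective by $O(\tau+F_0/(\eta T))$, where $\tau^2$ is the gradient variance. We remove both the floor $\tau$ and the smoothness assumption. Our method normalizes gradients around their own center. For locally Lipschitz losses in dimension $d$, it privately reaches Goldstein gradient norm $\beta$ at radius $\alpha$ from
$$\tilde O\Big(\frac1\epsilon+\Big(\frac{\tau}{\beta}+\frac{\tau^2}{\beta^2}\Big)\frac{\sqrt{d\,(1+F_0/(\alpha\beta))}}{\epsilon}\Big)$$
samples. No Lipschitz constant enters this bound. For Lipschitz losses, our analysis lowers the best dimension dependence we know of from $d^{3/4}$ to $\sqrt d$. We also prove that, in high dimension and for small $\beta$, both bounds are optimal up to logarithms among all $(\epsilon,\delta)$-DP algorithms that make polynomially many oracle queries. Only the final model is required to be private.

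## 1 INTRODUCTION

Trained models can reveal their training data, and DP (Dwork et al., 2006) is the standard protection. In deep learning it is usually obtained by rescaling each per-sample gradient and adding noise. DP-SGD clips the gradients (Abadi et al., 2016), while AUTO-S normalizes them (Bu et al., 2023).

Rescaling introduces bias. In a study of disparate impact, Anonymous (n.d., Theorem 2) bounds the gradient norm reached by AUTO-S by
$$O\big(\tau+F_0/(\eta T)\big).\tag{1}$$
Here $F_0$ is the initial loss gap, $\eta$ the step size and $T$ the number of steps, and the objective is $(L_0,L_1)$-smooth. This guarantee has two limitations. It never falls below order $\tau$, however much data is available. It also excludes nonsmooth models such as ReLU networks.

We therefore ask the following questions.

*Can a private method converge when only the gradient variance is bounded? How much data does a given variance require? Can any other method manage with less?*

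Our contributions are as follows.

- We give a centered normalization method that needs no smoothness and has no variance floor (Theorem 1).
- Under the hypotheses of (1), its error tends to zero as the dataset grows (Corollary 1). For nonsmooth Lipschitz losses, we improve the sample size of Kornowski et al. (2025) by a factor $d^{1/4}$ (Corollary 2).
- We prove matching lower bounds for the nonsmooth problem (Theorem 2). They apply even to algorithms whose iterates and internal computations are not private.

## 2 RELATED WORK

**DP Gradients under Smoothness:** Bu et al. (2023) analyze AUTO-S under symmetric gradient noise. Yang et al. (2022) assume almost surely bounded noise and obtain a floor that shrinks as the regularizer grows. Koloskova et al. (2023) determine the floor of clipping under bounded variance, and Khah et al. (2025) give high-probability bounds. Das et al. (2023) reach gradient norm $\tilde O((\sqrt d/(n\epsilon))^{1/3})$ when the per-sample Lipschitz constants have a bounded second moment. Shulgin et al. (2025) remove the normalization bias by error feedback. All these non-convex guarantees require smoothness.

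**DP Gradients without Smoothness:** Stationarity of nonsmooth functions is measured in the sense of Goldstein (1977); see Zhang et al. (2020). Our outer loop is the online-to-non-convex conversion of Cutkosky et al. (2023). Zhang et al. (2024) and Kornowski et al. (2025) made this conversion private for Lipschitz losses. For the empirical objective, the latter need $\tilde O(d^{3/4}/(\epsilon\alpha^{1/2}\beta^{3/2}))$ samples, the best bound we know of. Our center is an M-estimator (Huber, 1964), and our release test follows propose-test-release (Dwork & Lei, 2009). Tsfadia et al. (2022) and Asi & Liu (2024) use similar pairwise concentration tests.

**Lower Bounds:** Arora et al. (2023) prove a lower bound for private stationary points through mean estimation. It does not grow with $F_0$. They argue informally that methods which privatize every gradient must pay more. Lowy et al. (2024) show that exhaustive search helps in low dimension. Menart & Nikolov (2025) bound the running time of private convex optimization, and Kornowski (2026) settles the non-private oracle complexity of Goldstein stationarity. Our proof ends with a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). The idea of hiding a tracing key from a bounded algorithm comes from traitor tracing (Dwork et al., 2009).

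## 3 PRELIMINARY

A dataset is a list of losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_i f_i$. Neighboring datasets differ in one loss. Norms are Euclidean, and $C$ denotes absolute constants. Throughout, $0<\epsilon\le1$, $0<\delta<1$ and $\Lambda=\ln(6/\delta)$.

**Definition 1 (Differential Privacy (Dwork et al., 2006))** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(S)\in O)\le e^\epsilon\Pr(\mathcal M(S')\in O)+\delta$ for all neighbors $S,S'$ and all events $O$.

**Definition 2 (Goldstein Gradient Norm)** For $\alpha>0$,
$$\|\nabla f(x)\|_\alpha=\inf\big\{\|v\|:\ v\in\operatorname{conv}\{\nabla f(y):\|y-x\|\le\alpha,\ \nabla f(y)\text{ exists}\}\big\}.$$

**Assumption 1 (Bounded Variance)** Each $f_i$ is locally Lipschitz, the public starting point satisfies $f(x_0)-\inf f\le F_0$, and for almost every $x$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\tau^2 .$$

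Here $\tau,F_0>0$. For a target accuracy $\beta>0$ we write $R=F_0/(\alpha\beta)$. The normalization used by AUTO-S is $\mathsf N(v)=v/(\|v\|+\gamma)$, and we allow any $\gamma>0$.

## 4 REMOVING THE VARIANCE FLOOR

Our method, Algorithm 1 in Appendix B, combines a centered normalization mechanism with a noise injection and release strategy.

### 4.1 CENTERED NORMALIZATION MECHANISM

AUTO-S measures each gradient from the origin. Without smoothness, the mean gradient may stay large and oscillate even near a stationary point, so the origin is a poor reference. For vectors $v_1,\dots,v_n$, define their *center* $m$ and *spread* $p$ by
$$\sum_i\mathsf N(v_i-m)=0,\qquad p=\frac{\#\{(i,j):\|v_i-v_j\|>\gamma\}}{n^2}.\tag{2}$$
The center is the minimizer of a strictly convex function. We treat it as computed exactly.

**Lemma 1** *Let $n\ge100$.*

*(a) Replacing one vector changes $p$ by at most $2/n$. If $p\le0.1$, it moves $m$ by at most $40\gamma/n$.*

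*(b) If the vectors have mean $\bar v$ and variance at most $\tau^2$, and $\gamma\ge10\tau$, then $p\le0.02$ and $\|m-\bar v\|\le20\tau^2/\gamma$.*

### 4.2 NOISE INJECTION AND RELEASE STRATEGY

Each step adds Gaussian noise to the center of the per-sample gradients. On a dataset with large spread, the center may be unstable. We therefore test the largest spread once, after training, and release the model only if it passes. The test always passes under Assumption 1, and its privacy cost does not depend on the number of steps.

### 4.3 PRIVACY AND CONVERGENCE ANALYSIS

The proofs for this section are in Appendices A.1 and A.2.

**Theorem 1 (Convergence without Smoothness)** *Let $\alpha,\beta>0$ and*
$$n\ \ge\ \frac C\epsilon\Big[\Big(\frac\tau\beta+\frac{\tau^2}{\beta^2}\Big)\sqrt{d(1+R)\Lambda}+\Lambda\Big].\tag{3}$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP on all datasets. Suppose also that Assumption 1 holds, and that the input $G$ is a Lipschitz constant of $f$ on the ball of radius $\lceil8R\rceil\alpha$ around $x_0$. Then the algorithm takes $O((1+R)(1+G/\beta)^2)$ steps, and its output satisfies*
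$$\mathbb E\|\nabla f(\hat x)\|_\alpha\le\beta .$$

**Remark 1** *A finite $G$ always exists under Assumption 1. It affects only the running time, so overestimating it costs neither data nor accuracy.*

**Corollary 1 (Smooth Objectives)** *In addition to Assumption 1, suppose that $\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|$ whenever $\|y-x\|\le1/L_1$. If (3) holds with*
$$R=\max\{L_0F_0/\beta^2,\ 2L_1F_0/\beta\},$$
*then Algorithm 1, with a suitable $\alpha$, gives $\mathbb E\|\nabla f(\hat x)\|\le4\beta$.*

**Remark 2** *For fixed $\tau,L_0,L_1,F_0$ and large $n$, the error is $O((\sqrt{d\Lambda}/(n\epsilon))^{1/3})$, whereas (1) stays of order $\tau$. The exponent is that of Das et al. (2023), now obtained without per-sample Lipschitz constants. As $\tau\to0$, the required sample size falls to $O(\Lambda/\epsilon)$ in every dimension.*

**Corollary 2 (Lipschitz Losses)** *Suppose each $f_i$ is $G$-Lipschitz and $f(x_0)-\inf f\le F_0$. An $(\epsilon,\delta)$-DP variant of Algorithm 1 gives $\mathbb E\|\nabla f(\hat x)\|_\alpha\le\beta$ whenever*
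$$n\ge CG\sqrt{d(1+R)\Lambda}/(\epsilon\beta).$$

For fixed $G,F_0$ and $R\ge1$, this sample size is $\tilde O(\sqrt d/(\epsilon\alpha^{1/2}\beta^{3/2}))$.

## 5 UNAVOIDABLE COST OF GRADIENT VARIANCE

A *$Q$-query algorithm* accesses the dataset only through at most $Q$ adaptive queries $(i,x)$. Each query returns $f_i$ in an infinitesimal neighborhood of $x$, including its value and subgradients. The algorithm may use unlimited computation, and only its output must be private.

**Theorem 2 (Lower Bound)** *There is $H=O(\ln^{50}(2ndQ))$ with the following property. Let $n,d\ge H$, $\delta\le1/n$ and $1\le R\le d$. Consider any $(\epsilon,\delta)$-DP $Q$-query algorithm.*

*(a) If $\beta\le\tau$ and $n\le(\tau/\beta)^2\sqrt{dR}/\epsilon$, then $\mathbb E\|\nabla f(\hat x)\|_\alpha\ge\beta/H$ on some dataset satisfying Assumption 1.*

*(b) If $\beta\sqrt R\le G$ and $n\le(G/\beta)\sqrt{dR}/\epsilon$, the same holds on some dataset of $G$-Lipschitz losses with initial gap at most $F_0$.*

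**Remark 3** *In these ranges, Theorem 1 and Corollary 2 are optimal up to logarithms for polynomial $Q$. In particular, the sample complexity under bounded variance is*
$$\tilde\Theta\big(\tau^2\sqrt{dF_0}\,/(\epsilon\,\alpha^{1/2}\beta^{5/2})\big).$$
*The hard objectives are $\beta\sqrt R$-Lipschitz, so Algorithm 1 needs only $O(nR^2)$ queries on them.*

The proof is in Appendices A.3 to A.6. We force the algorithm to solve about $R$ mean estimation problems, each of dimension about $d$. The model has room for only $d$ numbers, so each answer is compressed into a short random token. Every stationary point contains many tokens. Each token records one secret linear functional of the answer, and these functionals suffice to trace a sample.

## 6 CONCLUSION

Bounded gradient variance is enough for private convergence, with no smoothness and no error floor. At high accuracy, variance instead multiplies the required sample size by $\tau^2$, and this cost is unavoidable in the range of Theorem 2. Our lower bound does not cover unlimited queries, $R>d$ or $\beta>\tau$, and we have not optimized its logarithmic factors.

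## A THEORETICAL RESULTS

### A.1 PROOF OF LEMMA 1

Let $\Psi(m)=\frac1n\sum_i\psi(\|m-v_i\|)$, where $\psi(s)=s-\gamma\ln(1+s/\gamma)$. Then $\nabla\Psi(m)=\frac1n\sum_i\mathsf N(m-v_i)$. The Jacobian of $\mathsf N$ at $v$ is at least $\gamma(\|v\|+\gamma)^{-2}I$. Thus $\Psi$ is strictly convex and coercive, and the center is its minimizer.

Suppose that at least 85% of the vectors lie within $\gamma$ of a point $a$. For a unit vector $e$, each of them satisfies $\langle\mathsf N(a+2\gamma e-v_i),e\rangle\ge1/4$. Hence
$$\langle\nabla\Psi(a+2\gamma e),e\rangle\ge0.85/4-0.15>0 .$$
So the center lies in the ball of radius $2\gamma$ around $a$. On that ball, $\nabla^2\Psi\succeq0.85I/(16\gamma)\succeq I/(20\gamma)$.

(a) One vector occurs in at most $2n$ ordered pairs. If $p\le0.1$, some $a=v_j$ has 90% of the vectors within distance $\gamma$. The preceding paragraph then applies both before and after the replacement. Since $\nabla\Psi$ changes by at most $2/n$, the center moves by at most $40\gamma/n$.

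(b) Markov's inequality gives $p\le2\tau^2/\gamma^2\le0.02$ and allows the choice $a=\bar v$. Since $\|\mathsf N(v)-v/\gamma\|\le\|v\|^2/\gamma^2$, we have $\|\nabla\Psi(\bar v)\|\le\tau^2/\gamma^2$. Strong convexity gives the claim. ∎

### A.2 PROOFS OF THEOREM 1 AND ITS COROLLARIES

We use the notation of Algorithm 1.

**Privacy.** We use the following result of Bun & Steinke (2016). Suppose $T$ adaptive queries of sensitivity $s$ are answered with noise $\mathcal N(0,\sigma^2I)$, and put $\varrho=Ts^2/(2\sigma^2)$. Then the answers are $(\varrho+2\sqrt{\varrho\ln(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$.

Fix neighbors $S,S'$. Call a point *unsafe* if the gradients of $S$ there have spread above $0.1$. Modify both runs by using $m_t=0$ at unsafe points.

This leaves both output laws unchanged. Indeed, a run agrees with its modification until it first queries an unsafe point. There the spread exceeds $0.08$ for both datasets, so both runs eventually return $x_0$.

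By Lemma 1(a), the modified queries have sensitivity $40\gamma/n$. There are $\bar RM$ of them, so (3) gives
$$\varrho=\frac{32\,d\bar R\,(40\gamma)^2}{n^2\beta^2}\le\frac{\epsilon^2}{32\Lambda}.$$
The modified trajectories are therefore $(\epsilon/2,\delta/2)$-indistinguishable.

Given a trajectory, $\max_tp_t$ has sensitivity $2/n$. With unclamped Laplace noise, the test would be $\epsilon/2$-DP. Clamping changes the noise with probability $e^{-0.03n\epsilon/4}\le\delta/6$, so the test is $(\epsilon/2,\delta/2)$-DP. Composition proves privacy.

**Accuracy.** Each query point $q_t$ has a conditional density, so the variance bound holds there almost surely. By Lemma 1(b), the test passes, and $g_t=\nabla f(q_t)$ satisfies $\|m_t-g_t\|\le\beta/8$. All queries lie within $\bar R\alpha$ of $x_0$, so $\|g_t\|\le G$.

Let $\bar f(x)=\mathbb Ef(x+\zeta)$, with $\zeta$ uniform in the ball of radius $D$. This function is continuously differentiable, and $\bar f(x_0)-\inf\bar f\le F_0+GD$. Integration along a step gives
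$$\mathbb E[\bar f(x_{t+1})-\bar f(x_t)]=\mathbb E\langle g_t,\Delta_t\rangle .$$

Consider one round of $M$ steps. Let $\bar g$ be the average of its $g_t$. Put $u=-D\bar g/\|\bar g\|$, or $u=0$ if $\bar g=0$. Then
$$\sum_t\langle g_t,\Delta_t\rangle=\sum_t\langle m_t+z_t,\Delta_t-u\rangle+\sum_t\langle g_t-m_t,\Delta_t-u\rangle-\sum_t\langle z_t,\Delta_t-u\rangle-MD\|\bar g\|.$$

Projection does not increase the distance to $u$. Telescoping $\|\Delta_t-u\|^2$ therefore bounds the first sum on the right by
$$\frac{D^2}{2\eta}+\frac\eta2\sum_t\|m_t+z_t\|^2 .$$
Since $\|m_t\|^2\le(G+\beta)^2\le d\sigma^2$, its expectation is at most $3MD\beta/16$.

The second sum is at most $MD\beta/4$. In the third, $\mathbb E\langle z_t,\Delta_t\rangle=0$, so its expected contribution is at most $D\,\mathbb E\|\sum_tz_t\|\le MD\beta/8$.

Sum over the $\bar R$ rounds and use $MD=\alpha/2$. The average of $\mathbb E\|\bar g\|$ over the rounds is at most
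$$\frac{2F_0}{\bar R\alpha}+\frac G{\bar RM}+\frac{9\beta}{16}\le\frac\beta4+\frac\beta{64}+\frac{9\beta}{16}<\beta .$$
The queries of a round lie within $\alpha$ of its starting point. So $\|\bar g\|$ bounds the Goldstein gradient norm at that point. ∎

**Proof of Corollary 1.** Take $\alpha=\min\{\beta/L_0,1/(2L_1)\}$. Every gradient within distance $\alpha$ of $x$ differs from $\nabla f(x)$ by at most $\beta+\|\nabla f(x)\|/2$. Hence $\|\nabla f(x)\|\le2\|\nabla f(x)\|_\alpha+2\beta$. ∎

**Proof of Corollary 2.** Let $m_t$ be the average of the gradients clipped at $G$, and omit the test. The sensitivity is $2G/n$ and the bias is zero. The same proof applies. ∎

### A.3 CONSTRUCTION FOR THEOREM 2

Notation in the rest of this appendix is independent of Algorithm 1. Take $x_0=0$. For a large absolute integer $C_0$, set
$$\Xi=C_0ndQ,\quad K=\lceil10^4\ln\Xi\rceil,\quad \ell=K+4,\quad H=\ell^{50},$$
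$$\nu=\ell^{-2},\quad\rho=\ell^{-4},\quad r=\rho^2,\quad N=\Xi^{24},\quad\kappa=\Xi^{-9},$$
$$J=\lceil R/\ell^2\rceil+8,\quad d_0=\lfloor d/\ell^{42}\rfloor,\quad d_1=16d_0\rho^{-10}.$$
Constants $C$ do not depend on $C_0$, so we may assume that $\ell$ is large compared with them. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d_0}$.

We use two standard facts.

- A uniform unit vector $g\in\mathbb R^K$ satisfies $\Pr(\langle g,e\rangle>s)\le e^{-Ks^2/2}$ for each unit vector $e$ and $s>0$.
- A sum of $k$ independent signs, with means in $[-\frac12,\frac12]$, falls in a given interval of length 8 with probability at most $C/\sqrt k$ (the Kolmogorov–Rogozin inequality).

**Feature map.** There is a continuous map $\Phi$ from $\mathbb R^{d_0}$ to the unit sphere of $\mathbb R^{2d_1}$ such that
$$\big|\langle\Phi(u),\Phi(u')\rangle-e^{-\|u-u'\|^2/2}\big|\le\rho^5\qquad\text{whenever }\|u-u'\|\le1.\tag{4}$$
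Following Rahimi & Recht (2007), take $\Phi(u)=d_1^{-1/2}(\cos\langle w_k,u\rangle,\sin\langle w_k,u\rangle)_{k\le d_1}$ with standard Gaussian $w_k$. Symmetrization and contraction bound the expected supremum in (4) by $4\sqrt{d_0/d_1}=\rho^5$. Fix a realization satisfying (4).

**Key.** The random key depends on a *tilt* $\omega=(\omega_1,\dots,\omega_J)\in\mathbb B^J$. For each $j\le J$, draw independently:

- uniform unit vectors $g_{j,k}\in\mathbb R^K$, for integers $|k|\le d_0N+3$;
- for each $q\le d_0$, a function $\sigma_{j,q}$ on $[-N,N]$ whose values on the $2N$ unit intervals are independent signs with mean $\kappa\omega_{j,q}$.

Let $\Gamma_j$ be the piecewise linear curve with $\Gamma_j(k)=g_{j,k}$. Define
$$s_j(u)=\sum_q\int_0^{Nu_q}\sigma_{j,q},\qquad h_j(u)=\Gamma_j(s_j(u)),\qquad\mu_j(c)=\max_k\langle g_{j,k},c\rangle-\frac{\|c\|}8 .$$
The vector $h_j(u)$ is the token of $u\in\mathbb B$. Since $s_j$ is $N\sqrt{d_0}$-Lipschitz,
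$$\|u-u'\|\le2^{-K}\ \Longrightarrow\ |s_j(u)-s_j(u')|\le1\ \text{ and }\ \|h_j(u)-h_j(u')\|\le\rho^2.\tag{5}$$

Call the key *good* if $\langle g_{j,k},g_{j,k+1}\rangle\ge-1/4$ for all $j,k$. This fails with probability at most $1/\Xi$. For a good key, the nearer endpoint of the segment containing $h_j(u)$ has inner product at least $3/8$ with it. Hence $\mu_j(h_j(u))\ge1/4$.

**Model.** Write $x=(t,y,c_1,\dots,c_J)$. It consists of a clock $t\in\mathbb R$, registers $y=(y_0,\dots,y_K)\in\mathbb R^{d_0}\times(\mathbb R^{2d_1})^K$, and slots $c_j\in\mathbb R^K$. These use at most $d$ coordinates, and the losses ignore any others.

Slot $j$ is *blank* if $\mu_j(c_j)\le1/16$. Its *local time* is $t_j=(t-j\ell)\bmod J\ell$. Stage $j$ is the period in which $t_j\in[0,\ell]$.

**Losses.** Fix a nondecreasing smooth function $\chi$ with $\chi=0$ on $(-\infty,\frac14]$, $\chi=1$ on $[\frac34,\infty)$, and $\chi'\le4$. For stage $j$, put
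$$e_0(u)=u,\qquad e_k(u)=\Phi(2^ku)\ \ (1\le k\le K),\qquad e_{K+1}(u)=h_j(u),$$
$$E^j_t(u)=\big(\chi(t-k-1)\,e_k(u)\big)_{k=0}^{K+1}.$$
Thus $E_t^j(u)$ fills the blocks of $w=(y,c_j)$ one at a time, at speed at most 4. Define
$$\pi(w)=\min\{0,\|w\|^2/\rho^2-1\},\qquad \mathrm{pen}_z(u)=4\big(\tfrac12-\langle u,z\rangle\big)_+,$$
$$a(t)=1-\chi(t)+\frac{(t-\ell)_+}{(J-1)\ell},\qquad W_j(c)=-\rho^{-2}\min\{2,\max\{\tfrac18,\mu_j(c)\}\},$$
$$U_{j,z}(t,w)=2\big(\chi(t)-\chi(t-K-3)\big)\min_{u\in\mathbb B}\min\Big\{0,\frac{\|w-E^j_t(u)\|^2}{\rho^2}+\mathrm{pen}_z(u)-1\Big\}.$$

The first $n_0$ samples carry data $z_i=(z_{i,1},\dots,z_{i,J})\in(\mathbb R^{d_0})^J$. Set
$$V(x)=\nu\|y\|+\sum_j\big[\nu\|c_j\|+W_j(c_j)+a(t_j)\pi(c_j)\big],\qquad P_i(x)=\sum_jU_{j,z_{i,j}}\big(t_j,(y,c_j)\big).$$
Loss $i$ is $V+(n/n_0)P_i$ for $i\le n_0$, and $V$ otherwise. The average loss is $F=V+\frac1{n_0}\sum_{i\le n_0}P_i$.

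Informally, a blank slot rests in a pit that deepens with time, which pushes the clock forward. During its stage, the pit is carried to a token and removed on the steep slope of $W_j$.

These functions are continuous and periodic in $t$. At most one term of $P_i$ is nonzero at any point. For all data and keys,
$$\operatorname{Lip}(P_i)\le C/\rho,\qquad\operatorname{Lip}(V)\le C\sqrt J/\rho^2,\qquad F(0)-\inf F\le CJ/\rho^2.\tag{6}$$

### A.4 STATIONARY POINTS CONTAIN MANY TOKENS

**Lemma 2** *Fix a stage. Let $1\le k\le K+1$, $t\in[k+1,k+2]$ and $\Delta=\|E_t(u)-E_t(u')\|\le4\rho$. Then:*

*(a) $2^{k-1}\|u-u'\|\le2\Delta+2\rho^2$;*

*(b) $\|e_k(u)-e_k(u')\|\le C(\Delta+\rho^2)$;*

*(c) $\big\|E_t\big(\frac{u+u'}2\big)-\frac{E_t(u)+E_t(u')}2\big\|\le C\rho^2$.*

*Proof.* Put $b_i=2^i\|u-u'\|$. If $1\le i\le K$ and $b_i\le1$, then (4) gives
$$b_i^2/2-2\rho^5\le\|e_i(u)-e_i(u')\|^2\le b_i^2+2\rho^5.\tag{7}$$
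Blocks $0,\dots,k-1$ are full at time $t$, so $b_0\le\Delta$. Suppose $1\le i\le k-1$ and $b_{i-1}\le2\Delta+2\rho^2$. Then $b_i\le1$, and (7) gives $b_i\le2\Delta+2\rho^2$. This proves (a). Part (b) follows from (7), or from (5) when $k=K+1$.

For (c), block 0 is linear, and the token block contributes at most $\rho^2$ by (5). For $1\le i\le\min\{k,K\}$, (4) bounds the squared error in block $i$ by
$$\tfrac32+\tfrac12e^{-b_i^2/2}-2e^{-b_i^2/8}+3\rho^5\le b_i^4/16+3\rho^5 .$$
By (a), $b_i\le20\rho\,2^{i-k}$. These squared errors therefore sum to at most $C\rho^4$. ∎

**Lemma 3** *Suppose the key is good and all $\|z_{i,j}\|\le2$. Suppose also that for each $j$ some $u_j^\circ\in\mathbb B$ satisfies $\langle u_j^\circ,z_{i,j}\rangle\ge1/2$ for every $i$. If more than half the slots of $x$ are blank, then $\|\nabla F(x)\|_r>\rho$.*

*Proof.* We find one direction along which $F$ decreases at a uniform rate greater than $\rho$, at every $x'$ within $r$ of $x$. Primes on variables refer to $x'$. Derivatives of nonsmooth terms are upper right directional derivatives.

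Let $j_0$ be a stage containing the clock value of $x$. For a blank slot $j\ne j_0$, the function $W_j$ is constant near $x'$, and all $U_{j,z}$ vanish there. If $\|c_j\|\ge\rho/2$, moving $c_j$ toward zero decreases $F$ at rate at least $\nu/2>\rho$.

We may therefore assume that all these slots have $\|c_j\|<\rho/2$, so that $\pi(c_j')\le-1/2$. Apart from at most one adjacent stage, their coefficients $a$ increase at rate $1/((J-1)\ell)$. At least $J/4$ slots are of this kind. No slot $j\ne j_0$ has a decreasing coefficient. Hence the slots other than $j_0$ contribute at most $-1/(8\ell)$ to the time derivative.

Now drop the index $j_0$. Write $t$ for its local time, $w=(y,c)$, and $U_i=U_{j_0,z_{i,j_0}}$. The remaining part of $F$ is
$$\Omega(t,w)=\nu(\|y\|+\|c\|)+W(c)+a(t)\pi(c)+\frac1{n_0}\sum_iU_i(t,w).$$
We claim that some $v$ with $\|v\|\le8\ell^2$ makes the derivative of $\Omega$ along $(1,v)$ at most $C/\ell^2$, at every $x'$. Then $F$ decreases in this direction at rate at least $1/(144\ell^3)>\rho$. Four cases prove the claim.

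**Case 1: $0\le t\le1$.** Here $U_i=2\chi(t')\pi(w')$. The time derivative of $\Omega$ is at most $\chi'(t')(2\pi(w')-\pi(c'))$. This is nonpositive if $\|w\|\le\rho/2$ or $\|c\|\ge2\rho$, and then $v=0$ works.

Otherwise it is at most 4, and we take $v=-8w/(\nu\|w\|)$. The term $\nu(\|y\|+\|c\|)$ then has derivative at most $-4$. The function $W$ is locally constant, and $\pi(w')$ does not increase. Since $\langle c',c\rangle\ge-r^2$, the term $a\pi(c')$ has spatial derivative at most $Cr^2/(\nu\rho^3)=C/\ell^2$.

In the remaining cases, $a(t')=0$ unless $t'>\ell$.

**Case 2: $1\le t\le2$.** Here $E_{t'}(u)$ equals $\lambda u$ in block 0 and vanishes elsewhere, with $\lambda=\chi(t'-1)$. Suppose $\lambda$ increases by $b>0$ while $y_0$ moves by $bu^\circ$. Replace a minimizer $u$ by $(\lambda u+bu^\circ)/(\lambda+b)$. The distance term is unchanged. The penalty does not increase, because it is convex and vanishes at $u^\circ$.

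Thus no $U_i$ increases along $(1,\chi'(t'-1)u^\circ)$. Take $v=\chi'(t-1)u^\circ$ in block 0. By (6), the derivative of $\Omega$ is at most $Cr/\rho+4\nu\le C/\ell^2$.

For the last two cases, let $u_0$ minimize $\|w-E_t(u)\|$, and call the minimum $\rho_0$. If $\rho_0>2\rho$, all $U_i$ vanish near $x'$, and $v=0$ works. So assume $\rho_0\le2\rho$.

We will also use the following observation. Let $0\le\lambda\le1$, and suppose that $\|c'-\lambda h(u_0)\|\le3\rho$ and $\mu(c')\ge1/8$. Then $\lambda>0$. Since $\mu$ is positively homogeneous and $\frac98$-Lipschitz, for $s>0$ we have
$$\mu(c'+s\lambda h(u_0))\ge(1+s)\mu(c')-4\rho s\ge\mu(c')+s/16.\tag{8}$$

**Case 3: $k+1\le t\le k+2$, with $1\le k\le K+1$.** Take $v=\partial_tE_t(u_0)$. If $U_i(t',w')=0$, its derivative is nonpositive, because $U_i\le0$ everywhere.

Otherwise, let $u$ be a minimizer in the definition of $U_i(t',w')$. Then $\|w'-E_{t'}(u)\|<\rho$, so $\Delta=\|E_t(u)-E_t(u_0)\|\le4\rho$. The penalty is 8-Lipschitz and $\|u-u_0\|\le4\rho$. Comparing $u$ with $u_0$, and then moving from $x'$ to $x$, gives
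$$\|w-E_t(u)\|^2\le\rho_0^2+C\rho^3 .$$
By Lemma 2(c) and the parallelogram identity,
$$\rho_0^2\le\Big\|w-E_t\Big(\frac{u+u_0}2\Big)\Big\|^2\le\rho_0^2-\frac{\Delta^2}4+C\rho^3 .$$
Hence $\Delta\le C\rho^{3/2}$. By Lemma 2(b), the derivative of $U_i$ is at most
$$4\rho^{-2}\big\langle w'-E_{t'}(u),\,v-\partial_tE_{t'}(u)\big\rangle\le C(\Delta+\rho^2)/\rho\le C/\ell^2 .$$
The norm terms contribute at most $4\nu$. The slot moves only when $k=K+1$, and then $W$ does not increase, by (8).

**Case 4: $K+3\le t\le\ell$.** Let $v$ move $c$ along $h(u_0)$ and keep $y$ fixed. Since $\|c'-h(u_0)\|\le3\rho$ and the key is good, we have $1/8<\mu(c')<2$, and $\pi$ vanishes near $c'$. By (8), the derivative of $W$ is at most $-\rho^{-2}/16$. The other terms contribute at most $C/\rho$, so the total is negative. ∎

### A.5 QUERIES DO NOT REVEAL THE TILT

Let $\hat x$ be the output. For each nonblank slot, let $k_j$ maximize $\langle g_{j,k},\hat c_j\rangle$, breaking ties by the lexicographic order of the vectors. Put $k_j=0$ for blank slots. The *tracing statistic* $Z$ is $\sum_jk_j/(\kappa N)$, clamped to $[-J,J]$. It depends only on the key and the output.

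**Lemma 4** *For every $Q$-query algorithm there is a randomized map $z\mapsto u=(u_1,\dots,u_J)\in\mathbb B^J$, not depending on $\omega$, with the following properties.*

*(a) Each nonzero $u_j$ satisfies $\langle u_j,z_{i,j}\rangle>1/4$ for some $i$.*

*(b) For all $z$ and $\omega$, the map can be coupled with the actual run so that $\mathbb E|Z-\langle\omega,u\rangle|\le CJ/\Xi$. Under this coupling, with probability at least $1-C/\Xi$, the nonblank slots of $\hat x$ are exactly those with $u_j\ne0$.*

*Proof.* Add a final query at $\hat x$. Consider a query $(i,x)$ with $i\le n_0$, made during stage $j$. Near $x$, the function $P_i$ depends on the key only if $t_j\ge K+2$. In that case it depends only on the values $h_j(u)$ for those $u$ with
$$\mathrm{pen}_{z_{i,j}}(u)<1\quad\text{and}\quad\|y-(e_0(u),\dots,e_K(u))\|<2\rho .$$
By Lemma 2(a), this set has diameter at most $2^{-K}$. If it is nonempty, select a point $u$ in it by a fixed rule, and say that the query *opens* $u$.

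Divide each sign sequence into consecutive blocks of length $\Xi^6$. An opening reveals:

- for each $q$, the blocks meeting $[Nu_q-1,Nu_q+1]$, of which there are at most two;
- the four vectors $g_{j,k}$ with $k-\lfloor s_j(u)\rfloor\in\{-1,0,1,2\}$, in order but without their indices.

The revealed signs determine the fractional part of $s_j(u)$. They also determine $s_j(u')-s_j(u)$ whenever $\|u'-u\|\le2^{-K}$. By (5), the opening therefore determines $P_i$ near $x$. We now change the experiment in three steps.

**Step 1.** Compute each $W_j$ from the vectors revealed so far, with an empty maximum equal to $-\infty$. The answers are unchanged unless, at some query, a previously unrevealed vector satisfies $\langle g_{j,k},c_j\rangle>\|c_j\|/8$. In the new experiment, unrevealed vectors are uniform given the signs and the past. So this event has probability at most
$$(Q+1)J(2d_0N+7)e^{-K/128}\le1/\Xi .$$
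We may now sample each vector when its index is first revealed.

**Step 2.** Call two openings $u,u'$ of one stage *linked* if, for every $q$, all signs between $Nu_q$ and $Nu'_q$ have been revealed. For linked openings, the revealed signs determine $\lfloor s_j(u)\rfloor-\lfloor s_j(u')\rfloor$.

At a new opening, first reveal its signs. Copy each of its four vectors from the earliest linked opening that used the same index, if there is one. Otherwise draw the vector afresh. This agrees with Step 1 unless an unlinked earlier opening $u'$ has $|s_j(u)-s_j(u')|<4$.

In the new experiment, the transcript depends only on revealed signs. The other signs therefore keep their original independent laws. For an unlinked pair, $s_j(u)-s_j(u')$ includes the sum over a whole unrevealed block. So the probability of any disagreement is at most $C(Q+1)^2\Xi^{-3}\le C/\Xi$.

**Step 3.** Make all signs unbiased. At most $\Xi^7$ signs are revealed, so the transcript changes with probability at most $\kappa\Xi^7\le1/\Xi$. This last experiment does not depend on $\omega$.

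**Definition of the map.** Run the last experiment. Among the revealed vectors of stage $j$, select the one that maximizes $\langle g,\hat c_j\rangle$, with the same tie rule. If it exists and $\langle g,\hat c_j\rangle-\|\hat c_j\|/8>1/16$, let $u_j$ be the point whose opening first revealed it. Otherwise put $u_j=0$. Opened points have penalty below 1, which proves (a).

With probability at least $1-C/\Xi$, none of the exceptional events above occurs. Then $u_j\ne0$ exactly for the nonblank slots, and for these $|k_j-s_j(u_j)|\le2$. Doob's inequality, applied on both sides of zero in each coordinate, gives
$$\mathbb E\sup_{u\in\mathbb B}|s_j(u)-\kappa N\langle\omega_j,u\rangle|\le4d_0\sqrt N .$$
Both $Z$ and $\langle\omega,u\rangle$ lie in $[-J,J]$. Hence
$$\mathbb E|Z-\langle\omega,u\rangle|\le J\,\frac{4d_0\sqrt N+2}{\kappa N}+\frac{CJ}\Xi\le\frac{CJ}\Xi .\qquad∎$$

### A.6 PROOF OF THEOREM 2

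**Lemma 5** *Let $1\le n_0\le\min\{n,\sqrt{d_0J}/\epsilon\}/\ell$ and $\delta\le1/n$. Every $(\epsilon,\delta)$-DP $Q$-query algorithm has $\mathbb E\|\nabla F(\hat x)\|_r>\rho/2$ for some data and key.*

*Proof.* Suppose not. Draw independently $\theta_j\sim\mathcal N(0,I/d_0)$ and $\xi_{i,j}\sim\mathcal N(0,I/(256d_0))$, and put $z_i=\theta+\xi_i$. Let $u$ be given by Lemma 4.

Let $\mathcal G$ be the event that $3/4\le\|\theta_j\|\le3/2$ and $\|\xi_{i,j}\|\le1/8$ for all $i,j$. Since $d_0\ge\ell^8$, Gaussian concentration gives $\Pr(\mathcal G^c)\le\Xi^{-2}$.

*Accuracy forces correlation.* On $\mathcal G$, with a good key, Lemma 3 applies with $u_j^\circ=\theta_j/\|\theta_j\|$. By Markov's inequality and Lemma 4(b), with probability at least $1/3$ the event $\mathcal G$ holds and at least $J/2$ of the $u_j$ are nonzero.

On $\mathcal G$, every nonzero $u_j$ has $\langle u_j,\theta_j\rangle\ge1/8$, by Lemma 4(a). By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $J/\Xi$ in absolute value to $\mathbb E\langle\theta,u\rangle$. Thus $\mathbb E\langle\theta,u\rangle\ge J/50$.

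The Gaussian posterior mean is $\mathbb E[\theta\mid z]=256\sum_iz_i/(1+256n_0)$. Equivalently, $\mathbb E[256\sum_i\xi_i-\theta\mid z]=0$. Since $u$ depends only on $z$ and independent randomness,
$$256\sum_i\mathbb E\langle\xi_i,u\rangle=\mathbb E\langle\theta,u\rangle .$$
Hence some index $i$ satisfies
$$\mathbb E\langle\xi_i,u\rangle\ge J/(12800\,n_0).\tag{9}$$

*Privacy limits correlation.* Fix this $i$. Draw the key with tilt $\omega=\xi_i$ if $\xi_i\in\mathbb B^J$, and with $\omega=0$ otherwise. The second alternative occurs only on $\mathcal G^c$, so it changes the expectations below by at most $J/\Xi$.

Form $z'$ by replacing $z_i$ with $\theta+\xi_i'$, where $\xi_i'$ is an independent copy of $\xi_i$. Keep the same key. The two datasets differ in one loss. Let $Z'$ and $u'$ correspond to $z'$.

The vector $u'$ is independent of $\xi_i$ and has norm at most $\sqrt J$. Lemma 4 therefore gives
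$$\mathbb EZ\ge\mathbb E\langle\xi_i,u\rangle-\frac{CJ}\Xi,\qquad\mathbb EZ'\le\frac{CJ}\Xi,\qquad\mathbb E|Z'|\le\sqrt{J/d_0}+\frac{CJ}\Xi .$$
Condition on the key and both datasets, and apply DP to the positive and negative parts of the statistic. This gives
$$\mathbb EZ\le\mathbb EZ'+2\epsilon\,\mathbb E|Z'|+2\delta J .$$
Combining these bounds with (9),
$$\frac1{12800\,n_0}\le\frac{2\epsilon}{\sqrt{d_0J}}+\frac2n+\frac C\Xi\le\frac C{\ell n_0}.$$
This is false for large $\ell$. ∎

**Rescaling.** Put $\lambda=(\tau/\beta)^2$ in part (a) and $\lambda=G/\beta$ in part (b). In both parts, $\lambda\ge1$ and $n\le\lambda\sqrt{dR}/\epsilon$.

Choose $n_0=\lceil n/(\lambda\ell^{25})\rceil$. We have $\sqrt{d_0J}\ge\sqrt{dR}/(2\ell^{22})$ and $n,d\ge\ell^{50}$, so Lemma 5 applies. Also, $n/n_0\le\lambda\ell^{25}$.

Let $s=\beta\ell^{-30}$ and $b=\alpha/r$. Replace each loss $\phi$ of Appendix A.3 by $x\mapsto sb\,\phi(x/b)$, and call the new average $f$. By (6):

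- The initial gap is at most $CsbJ/\rho^2\le\alpha\beta R=F_0$.
- The objective $f$ has Lipschitz constant at most $Cs\sqrt J/\rho^2\le\beta\sqrt R$.
- In part (a), the gradient variance is at most $(n/n_0)(Cs/\rho)^2\le\lambda\beta^2=\tau^2$.
- In part (b), each loss has Lipschitz constant at most $Cs(\sqrt J\ell^8+\lambda\ell^{29})\le G$.

Finally, $\|\nabla f(x)\|_\alpha=s\|\nabla F(x/b)\|_r$. Lemma 5 therefore gives a dataset with
$$\mathbb E\|\nabla f(\hat x)\|_\alpha\ge s\rho/2\ge\beta/H .\qquad∎$$

## B ALGORITHM

**Algorithm 1** Centered gradient normalization

**Input:** losses $f_1,\dots,f_n$, starting point $x_0$, and parameters $\alpha,\beta,\tau,F_0,G,\epsilon$.

1. Set $\bar R=\lceil8R\rceil$, $M=\lceil64(1+G/\beta)^2\rceil$ and $D=\alpha/(2M)$.
2. Set $\gamma=\max\{10\tau,160\tau^2/\beta\}$, $\sigma=\frac\beta8\sqrt{M/d}$ and $\eta=8D/(\beta M)$.
3. **For** $t=0,\dots,\bar RM-1$:
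   - If $M$ divides $t$, start a new round by setting $\Delta_t=0$.
   - Draw $s_t$ uniformly from $[0,1]$ and $\zeta_t$ uniformly from the ball of radius $D$. Set $q_t=x_t+s_t\Delta_t+\zeta_t$.
   - Compute the center $m_t$ and spread $p_t$ of $\nabla f_1(q_t),\dots,\nabla f_n(q_t)$ by (2). Use 0 for any gradient that does not exist.
   - Draw $z_t\sim\mathcal N(0,\sigma^2I)$ and set $x_{t+1}=x_t+\Delta_t$.
   - Let $\Delta_{t+1}$ be the projection of $\Delta_t-\eta(m_t+z_t)$ onto the ball of radius $D$.
4. Draw Laplace noise of scale $4/(n\epsilon)$ and clamp it to $[-0.03,0.03]$.
5. If $\max_tp_t$ plus this noise exceeds $0.05$, **return** $\hat x=x_0$.
6. Otherwise, **return** $\hat x=x_{kM}$, with $k$ uniform in $\{0,\dots,\bar R-1\}$.
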